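# Lossless Rounding of Smooth Adversarial Losses: Eight Times the Radius Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust classifiers are commonly trained by adding a local smoothness penalty to a clean loss. With three or more classes, the known guarantees for such objectives contain minimizability gaps or factors that grow with the number of classes. We show that the whole cost of convexity can instead be paid in the perturbation radius, and we determine that cost. Minimizing a convex smooth adversarial loss at radius $8\gamma$ and rounding gives a classifier whose weighted sum of clean error and boundary mass at radius $\gamma$ is at most that of the best classifier at radius $8\gamma$. This holds for every distribution, norm, dimension, number of classes and weight, with a linear $\mathcal H$-consistency bound of constant one. The factor 8 is optimal: below it, the guarantee fails for $\ell_\infty$ perturbations for every convex loss that treats the input coordinates symmetrically, whatever its output dimension or link. For the trade-off between clean error and robust error, the optimal factor lies between 8 and 9. For robust error alone, it is exactly 2.

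## 1 INTRODUCTION

A classifier exposed to an adversary is judged by its accuracy on clean inputs and by its behavior on a ball of radius $\gamma$ around each input. Neither is easy to optimize directly. Successful training objectives therefore add a smoothness penalty to a clean surrogate loss. Examples are TRADES (Zhang et al., 2019) and the *smooth adversarial losses* of Awasthi et al. (2023) and Mao et al. (2023). How close to the best trade-off can such an objective bring us?

With two classes, much is known. Convex supremum-based losses are inconsistent when scores are thresholded at zero (Awasthi et al., 2021; Meunier et al., 2022). The consistent losses have been characterized (Frank and Niles-Weed, 2023), and Frank (2025) proved surrogate risk bounds, leaving the multi-class case open. Moreover, a uniformly random threshold turns a $[0,1]$-valued score into a classifier with no expected loss in accuracy or robustness. Versions of this level-set argument appear in Bungert et al. (2023), Li and Telgarsky (2023) and Lange et al. (2026).

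With more classes, the guarantees are weaker. Those of Awasthi et al. (2023) and Mao et al. (2023) compare the smooth loss with the best-in-class error of a different, non-convex loss, and they contain minimizability gaps. They need not vanish at a minimizer. There is also a real obstruction. The optimal robust error of soft classifiers is the value of a convex problem (García Trillos et al., 2023; Dai et al., 2023), but it can be almost $1/2$ below that of hard classifiers (Gnecco Heredia et al., 2025).

Tolerant robust learning (Ashtiani et al., 2023) suggests evaluating the benchmark at a larger radius $\kappa\gamma$. Is there a universal $\kappa$ at which a convex loss gives up nothing in either accuracy or robustness? If so, what is the smallest one?

We answer the first question affirmatively. We answer the second exactly for the objective underlying TRADES and the smooth adversarial sum loss, which is clean error plus a multiple of the boundary mass. For $\ell_\infty$ perturbations and $c$ classes, with no loss allowed in the clean term:

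- for $\kappa<2$, every convex method loses a factor of at least $c-1$ in the boundary term;
- at $\kappa=2$, a factor of 2 suffices;
- at $\kappa=8$, nothing is lost, and no smaller $\kappa$ achieves this for all $c$.

For weighted sums of clean and robust error, we prove that $\kappa=9$ suffices and that $\kappa\ge 8$ is necessary. To our knowledge, these are the first multi-class guarantees for convex smooth adversarial losses with neither a minimizability gap nor a multiplicative loss in the error.

Section 2 fixes notation and Section 3 defines the losses. Section 4 states the rounding theorem and its $\mathcal H$-consistency bounds. Section 5 describes the algorithm and Section 6 gives the negative results. All proofs are in the appendix.

## 2 PRELIMINARIES

Let $\mathcal X=\mathbb R^d$ with any norm, and let $B(x,r)$ be the closed ball of radius $r$ around $x$. The labels are $[c]=\{1,\dots,c\}$. We write $\Delta$ for the probability simplex in $\mathbb R^c$ and $\mathbf e_b$ for its vertices. For $v\in\mathbb R^c_+$, let $|v|=\sum_b v_b$. Inequalities, infima and suprema of vectors are coordinatewise.

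A *classifier* is a map $f:\mathcal X\to[c]$, and a *hypothesis* is a map $h:\mathcal X\to\Delta$. The adversarial loss and the boundary indicator of $f$ at radius $r$ are

$$\ell_r(f,x,y)=1-\mathbb 1[f\equiv y\text{ on }B(x,r)],\qquad \partial_r(f,x)=1-\sum_{b\in[c]}\mathbb 1[f\equiv b\text{ on }B(x,r)].$$

Thus $\ell_0$ is the clean 0/1 loss. Our target losses are

$$\ell^{\rm bd}_{\nu,r}=\ell_0+\nu\,\partial_r\quad(\nu\ge0),\qquad \ell^{\rm mix}_{\lambda,r}=(1-\lambda)\ell_0+\lambda\,\ell_r\quad(\lambda\in[0,1]).$$

Benchmark classifiers may also output a symbol for a tie between scores. By these formulas, a tie counts both as an error and as a boundary point.

Given a distribution $\mathcal D$ on $\mathcal X\times[c]$, we write $\mathcal R_\ell$ for the expectation of a loss $\ell$, and $\mathcal R^*_{\ell,\mathcal F}$ for its infimum over a family $\mathcal F$. Hypotheses and benchmarks are Borel, and measures are completed. The family of all Borel classifiers is $\mathcal F_{\rm all}$.

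A *random classifier* depends on a seed that is drawn once and is known to the adversary. Some seed therefore does at least as well as the expected risk. Each lower bound on the probability that a random classifier is constant on a ball is obtained from an explicit measurable sub-event, so the risk bounds also hold for outer expectations.

## 3 SMOOTH ADVERSARIAL LOSSES ON THE SIMPLEX

### 3.1 Motivation

The standard way to round a hypothesis is correlated sampling (Broder, 1997; Kleinberg and Tardos, 2002). It produces a random classifier with $f(z)\sim h(z)$ at every point, and

$$\mathbb P[f\text{ is constant on }B]\ \ge\ \frac{|\inf_B h|}{|\sup_B h|}.$$

A lossless rounding would achieve $|\inf_B h|$. This is impossible in general. For two-point sets $B$, the probability of disagreement must be inflated by a factor approaching 2 (Bavarian et al., 2020). For general sets this is the hypergraph labeling problem (Chekuri and Ene, 2011), where the factor is at least $c-1$ (Ene and Vondrák, 2014; Mirzakhani and Vondrák, 2016).

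The difficulty is that labels appearing on a small part of $B$ inflate the denominator and disturb the labels that are stable on $B$. Balls, unlike general hyperedges, are nested in larger balls. We use this nesting to shield the stable labels from the unstable ones.

### 3.2 Surrogate Losses

We use the surrogates

$$L^{\rm bd}_{\nu,r}(h,x,y)=1-h_y(x)+\nu\sum_{b\in[c]}\Big(h_b(x)-\inf_{B(x,r)}h_b\Big),$$

$$L^{\rm mix}_{\lambda,r}(h,x,y)=1-h_y(x)+\lambda\Big(h_y(x)-\inf_{B(x,r)}h_y\Big).$$

They have the form proposed by Awasthi et al. (2023), a clean term plus a worst-case drop of the score, applied here to class probabilities. The first is also the objective of the hypergraph labeling relaxation. Both are convex in $h$ and equal their targets when $h=\mathbf e_f$. Table 1 lists the pairs that we study.

**Table 1:** Targets, surrogates and radius factors. The last column refers to all convex methods under $\ell_\infty$ perturbations (Section 6).

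| Target $\ell$ | Benchmark $\ell'$ | Surrogate $L$ | Factor achieved | Factor necessary |
|---|---|---|---|---|
| $\ell^{\rm bd}_{\nu,\gamma}$ | $\ell^{\rm bd}_{\nu,8\gamma}$ | $L^{\rm bd}_{\nu,8\gamma}$ | 8 | 8 |
| $\ell^{\rm mix}_{\lambda,\gamma}$, $\lambda<1$ | $\ell^{\rm mix}_{\lambda,9\gamma}$ | $L^{\rm mix}_{\lambda,9\gamma}$ | 9 | 8 |
| $\ell_\gamma$ | $\ell_{2\gamma}$ | $L^{\rm mix}_{1,2\gamma}$ | 2 | 2 |

## 4 $\mathcal H$-CONSISTENCY GUARANTEES

Our roundings use a hypothesis only through its infima on concentric balls.

**Definition 1 (profile).** *A* profile *is a sequence of maps $g^0\ge g^1\ge\dots\ge g^9$ from $\mathcal X$ to $\mathbb R^c_+$ with $|g^0|\equiv1$. It is* regular at $x$ *if*

$$g^{k+1}(x)\le g^k(z)\le g^{k-1}(x)\qquad\text{for all }z\in B(x,\gamma),\ 1\le k\le 8.\tag{1}$$

The profile of a hypothesis $h$ is $g^k(x)=\inf_{B(x,k\gamma)}h$. It is regular everywhere by the triangle inequality. Certified lower bounds can be used as well: if each $h_b$ is $\Lambda$-Lipschitz, then $g^k_b=\max\{h_b-k\gamma\Lambda,0\}$ is regular everywhere.

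**Theorem 2 (lossless rounding).** *For every profile $g$ there are random classifiers $f^{\rm bd}$, $\bar f$ and $f^\lambda$, $\lambda\in[0,1]$, whose values at a point $z$ depend only on $g(z)$ and the seed, with the following properties. Let $g$ be regular at $x$, let $B=B(x,\gamma)$, and let $y\in[c]$. Then:*

*(a) $\mathbb P[f^{\rm bd}(x)=y]=g^0_y(x)$ and $\mathbb P[f^{\rm bd}\text{ is constant on }B]\ge|g^8(x)|$.*

*(b) For $\lambda<1$,*

$$(1-\lambda)\,\mathbb P[f^\lambda(x)=y]+\lambda\,\mathbb P[f^\lambda\equiv y\text{ on }B]\ \ge\ (1-\lambda)g^0_y(x)+\lambda g^9_y(x).$$

*(c) $\mathbb P[f^1\equiv y\text{ on }B]\ge g^2_y(x)$.*

*(d) $\mathbb P[\bar f(x)=y]=g^0_y(x)$ and $\mathbb P[\bar f\text{ is not constant on }B]\le2(1-|g^2(x)|)$.*

The proof is in Appendix A. Parts (c) and (d) follow quickly by applying correlated sampling to $g^1$. Parts (a) and (b) need a nested construction, because they must preserve the clean accuracy of unstable labels at no net cost in robustness.

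Say that a hypothesis set $\mathcal H$ *covers* a family $\mathcal F$ if, for each $f\in\mathcal F$, some sequence in $\mathcal H$ converges uniformly to $\mathbf e_b$ on every ball $B(x,r)$, $r\ge0$, on which $f\equiv b\in[c]$. For example:

- the set of all Borel hypotheses covers $\mathcal F_{\rm all}$;
- the convex hull of $\{\mathbf e_f:f\in\mathcal F\}$ covers $\mathcal F$;
- for continuous score functions closed under positive scaling, such as neural networks of a fixed architecture, the softmax outputs cover the argmax classifiers.

**Corollary 3 ($\mathcal H$-consistency bounds without gaps).** *Let $(\ell,\ell',L)$ be a row of Table 1, and let $\mathcal H$ cover $\mathcal F$. For $h\in\mathcal H$, let $f_h$ be the rounding of its profile given by part (a), (b) or (c) of Theorem 2, respectively. Then, for every distribution,*

$$\mathbb E\big[\mathcal R_\ell(f_h)\big]-\mathcal R^*_{\ell',\mathcal F}\ \le\ \mathcal R_L(h)-\mathcal R^*_{L,\mathcal H}.\tag{2}$$

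The proof is in Appendix B. The right-hand side is the estimation error of the convex loss being minimized, so it tends to zero along every minimizing sequence.

Theorem 2 also limits the value of hidden randomness. The quantity $\mathcal R_{L^{\rm mix}_{\lambda,r}}(h)$ is the weighted error of a predictor that answers each query $z$ with a fresh draw from $h(z)$. A deterministic classifier matches this error at radius $r/9$, and at radius $r/2$ when $\lambda=1$.

## 5 ALGORITHM

A *proposal* is a random map $\varphi:\mathcal X\to[c]\cup\{*\}$, where $*$ means that no label is offered. To *select from* a proposal, draw independent copies $\varphi_1,\varphi_2,\dots$ and let $f(z)$ be the first label offered at $z$. If none is ever offered, set $f(z)=1$.

Let $v,w:\mathcal X\to\mathbb R^c_+$ satisfy $|v|,|w|\le1$. Let $\psi$ be a random classifier with $|w(z)|\,\mathbb P[\psi(z)=b]=w_b(z)$ for all $z$ and $b$. The proposal $\Pi(v,w,\psi)$ draws $\psi$, a uniform $i\in\{0,\dots,c\}$ and a uniform $\theta\in[0,1]$, independently, and sets

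$$\varphi(z)=\begin{cases}i&\text{if } i\ge1\text{ and }\theta<v_i(z),\\ \psi(z)&\text{if } i=0\text{ and }\theta<|w(z)|,\\ *&\text{otherwise.}\end{cases}$$

We call $v$ the *private* mass and $w$ the *pooled* mass. Changes inside the pool that preserve $|w|$ do not affect private proposals. We write $\Pi(v,w)$ when $\psi(z)$ is drawn from $w(z)/|w(z)|$ by inverting its distribution function at a shared uniform variable.

**The classifiers $f^1$ and $\bar f$** are selected from $\Pi(g^1,0)$ and $\Pi(g^1,g^0-g^1)$, respectively.

**The classifier $f^{\rm bd}$.** For $j\in\{3,5,7\}$, let $\psi_j$ be selected from $\Pi(g^1-g^j,\ g^0-g^1)$. Let $\Phi_0$ be the uniform mixture of the three proposals $\Pi(g^j,\ g^0-g^j,\ \psi_j)$. Select $f^{\rm bd}$ from $\Phi_0$.

**The classifier $f^\lambda$ for $\lambda<1$.** Define, pointwise on $\mathcal X$ and for $j\in\{3,5,7\}$,

$$G_k=|g^k|,\quad M_j=G_2-G_{j-1},\quad D_j=G_{j-1}-G_{j+1},\quad u^j=\tfrac12(g^2-g^{j-1})\,\mathbb 1[M_j>D_j].\tag{3}$$

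Let

$$\Phi_1=\Pi\Big(\frac{g^6+2g^8}{3},\ \ g^0-\frac{g^4+2g^6+u^5+u^7}{3}\Big).\tag{4}$$

The pooled mass is non-negative because $u^5\le g^0-g^4$ and $u^7\le g^0-g^6$. Select $f^\lambda$ from the mixture $(1-\lambda)\Phi_0+\lambda\Phi_1$.

On a finite sample, a linear program suffices to compete with all classifiers. Let $x_1,\dots,x_m$ be the distinct inputs, and let $\kappa$ be the factor achieved in the chosen row of Table 1. The variables are $p_i\in\Delta$ and $q_i\in\mathbb R^c_+$, subject to

$$q_i\le p_j\qquad\text{whenever }\|x_i-x_j\|\le\kappa\gamma.\tag{5}$$

An example $(x_i,y)$ costs $1-p_{i,y}+\nu(1-|q_i|)$ in the first row, and $1-(1-\lambda)p_{i,y}-\lambda q_{i,y}$ in the other two. We minimize the average cost.

**Corollary 4 (empirical guarantee).** *An optimal solution of this linear program determines an explicit profile whose rounding $f$ satisfies $\mathbb E[\mathcal R_\ell(f)]\le\mathcal R^*_{\ell',\mathcal F_{\rm all}}$ under the empirical distribution.*

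The proof is in Appendix B. The program has $2mc$ variables and uses the inputs only through their pairwise distances.

## 6 ANALYSIS OF GENERAL CONVEX SURROGATES

We now show that another convex loss or another decoder cannot improve the factors 8 and 2. In this section the norm is $\ell_\infty$.

**Definition 5 (convex method).** *A* convex method *consists of a nonempty convex set $\mathcal H$ of maps from $\mathbb R^d$ to any real vector space, a loss $L(h,x,y)\in[0,\infty]$ that is convex in $h$, and a decoder $h\mapsto f_h$ that may depend on a seed and on $\mathcal D$. For every permutation $\sigma$ of the input coordinates, we require that:*

1. *$h\circ\sigma\in\mathcal H$ and $L(h\circ\sigma,x,y)=L(h,\sigma x,y)$ for all $h\in\mathcal H$;*
2. *if $h\circ\sigma=h$, then $f_h\circ\sigma=f_h$.*

The loss need not be local or supremum-based, and it may include a symmetric convex regularizer. Condition 2 holds for every link applied to $h(x)$, even one fitted to $\mathcal D$. Over all measurable functions, the definition includes adversarial cross-entropy, TRADES in its Kullback–Leibler form, and the smooth adversarial sum losses of Awasthi et al. (2023) with a convex auxiliary function. It also includes the losses and roundings of Corollary 3.

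A distribution *defeats* a pair of target losses $(\ell,\ell')$ if there is $\zeta>0$ such that every convex method has a minimizing sequence $(h_n)$ for $\mathcal R_L$ with

$$\mathcal R_\ell(f_{h_n})\ \ge\ \mathcal R^*_{\ell',\mathcal F_{\rm all}}+\zeta\qquad\text{for every }n\text{ and every seed.}$$

This rules out (2) for $\mathcal F_{\rm all}$, even with its right-hand side replaced by any quantity that tends to zero with the estimation error.

**Theorem 6 (negative result: factors below eight).** *For every $\kappa\in[1,8)$ there is $c_0$ with the following property. For all $c\ge c_0$ and $\nu,\lambda\in(0,1/c_0]$, each of the pairs*

$$(\ell^{\rm bd}_{\nu,\gamma},\ \ell^{\rm bd}_{\nu,\kappa\gamma})\qquad\text{and}\qquad(\ell^{\rm mix}_{\lambda,\gamma},\ \ell^{\rm mix}_{\lambda,\kappa\gamma})$$

*is defeated by a finitely supported distribution in some dimension $d$.*

The proof is in Appendices C and D. Its first step follows the symmetry gap idea of Vondrák (2013): a convex method cannot break the symmetries of $\mathcal D$, whereas the benchmark can. If no hard distribution existed, minimax duality would give a symmetric lossless rounding. We show that such a rounding must contain a pool, as ours does. Below the factor 8, each label must then reserve a fixed portion of this pool, whichever other labels are present. These portions are nearly disjoint, and seven of them do not fit.

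Below the factor 2, the failure is large and occurs with three classes already.

**Theorem 7 (negative results: factors below two).** *Let $\kappa\in[1,2)$ and $c\ge3$. Each of the following pairs is defeated by a finitely supported distribution in some dimension $d$:*

*(a) $(\ell_\gamma,\ell_{\kappa\gamma})$, with $\zeta=\frac12-\frac1c$;*

*(b) $(\ell^{\rm bd}_{\nu,\gamma},\ell^{\rm bd}_{\alpha\nu,\kappa\gamma})$, for any $\alpha\in(0,c-1)$ and all sufficiently small $\nu>0$.*

The proof is in Appendix E. It realizes the known integrality gaps for vertex cover and hypergraph labeling in a way that survives any enlargement of the radius by a factor below 2. By Theorem 2(c) and (d), at $\kappa=2$ the first gap vanishes and the factor in the second is at most 2.

## 7 CONCLUSION

Convex smooth adversarial losses match the best multi-class trade-off once the benchmark radius is enlarged by a universal factor. The optimal factor is 8 for clean error plus boundary mass, and 2 for robust error. For weighted sums of clean and robust error, we have located it only within $[8,9]$.

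The lower bounds concern symmetric convex methods under $\ell_\infty$ perturbations, and Theorem 6 uses many classes. Smaller factors may suffice for the Euclidean norm or for small $c$. The rounded classifier generally lies outside $\mathcal F$, and it needs the profile, or a certified substitute, at test time. We have not evaluated it empirically.

## A PROOF OF THEOREM 2

Fix $x$ and $B=B(x,\gamma)$. For a proposal $\varphi$, define

$$\mu_b=(c+1)\mathbb P[\varphi(x)=b],\qquad\pi_b=(c+1)\mathbb P[\varphi\equiv b\text{ on }B],\qquad U=(c+1)\mathbb P[\varphi\not\equiv *\text{ on }B].$$

These quantities are linear under mixtures, and $\pi\le\mu$. For $\Pi(v,w,\psi)$, conditioning on $i$ gives

$$\mu=v(x)+w(x),\qquad\pi_b=\inf_Bv_b+\Big(\inf_B|w|\Big)\mathbb P[\psi\equiv b\text{ on }B],\qquad U=\Big|\sup_Bv\Big|+\sup_B|w|.\tag{6}$$

If $f$ is selected from $\varphi$, then, whenever the denominators are positive,

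$$\mathbb P[f(x)=b]=\frac{\mu_b}{|\mu|},\qquad\mathbb P[f\equiv b\text{ on }B]\ge\frac{\pi_b}{U}.\tag{7}$$

The identity is rejection sampling. For the inequality, consider the first copy that offers a label somewhere on $B$. With probability $\pi_b/U$ it offers $b$ on all of $B$, and then $f\equiv b$ there.

The identity needs no regularity. It shows that $\psi_j(z)$ has law proportional to $g^0(z)-g^j(z)$ wherever this vector is nonzero, so $\Phi_0$ is well defined.

From now on, $g$ is regular at $x$, and quantities without an argument are evaluated at $x$.

**Parts (c) and (d).** For $\Pi(g^1,0)$, (1) and (6) give $\pi\ge g^2$ and $U\le|g^0|=1$. This proves (c). For $\Pi(g^1,g^0-g^1)$ they give $\mu=g^0$, $\pi\ge g^2$ and $U\le2-G_2$. Hence $\bar f$ has the stated marginals, and it is non-constant on $B$ with probability at most $1-G_2/(2-G_2)\le2(1-G_2)$.

**Part (a).** Let $A=1-G_2$ and $j\in\{3,5,7\}$. By (1), for $z\in B$,

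$$g^2-g^{j-1}\le g^1(z)-g^j(z)\le g^0-g^{j+1},\qquad|g^0(z)-g^1(z)|\le A.$$

Suppose that $M_j>D_j$. Since $|g^0-g^{j+1}|=A+M_j+D_j$, (6) and (7) yield

$$\mathbb P[\psi_j\equiv b\text{ on }B]\ \ge\ \frac{g^2_b-g^{j-1}_b}{2A+M_j+D_j}\ \ge\ \frac{g^2_b-g^{j-1}_b}{2(A+M_j)}.$$

On $B$, the pooled mass of $\Pi(g^j,g^0-g^j,\psi_j)$ has total between $1-G_{j-1}=A+M_j$ and $1-G_{j+1}$. Its private mass lies between $g^{j+1}$ and $g^{j-1}$. By (6), this proposal therefore has

$$\mu=g^0,\qquad\pi\ge g^{j+1}+u^j,\qquad U\le1+D_j.$$

These bounds also hold when $M_j\le D_j$, since then $u^j=0$. Averaging over $j$, and noting that $u^3=0$, we find that $\Phi_0$ has

$$\mu=g^0,\qquad\pi\ge s:=\frac{g^4+g^6+g^8+u^5+u^7}{3},\qquad U\le1+\delta,\quad\text{where }\delta:=\frac{D_3+D_5+D_7}{3}.\tag{8}$$

By (3), $|u^j|\ge(M_j-D_j)/2$. Moreover, $M_5=D_3$ and $M_7=D_3+D_5$. Thus

$$3|s|\ \ge\ 3G_8+D_5+2D_7+\frac{D_3-D_5}{2}+\frac{D_3+D_5-D_7}{2}\ \ge\ 3(G_8+\delta).\tag{9}$$

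By (7), $f^{\rm bd}(x)$ has law $g^0$, and $f^{\rm bd}$ is constant on $B$ with probability at least $(G_8+\delta)/(1+\delta)\ge G_8$.

**Part (b).** Consider $\Phi_1$. Adding the two masses in (4) gives $\mu=g^0+g^8-s$. On $B$, its private mass lies between $g^9$ and $(g^5+2g^7)/3$, and its pooled mass has total at most $1-(G_5+2G_7)/3$. Hence $\Phi_1$ has $\pi\ge g^9$ and $U\le1$.

Combining this with (8) and (9), the mixture $(1-\lambda)\Phi_0+\lambda\Phi_1$ has

$$\mu=g^0-\lambda(s-g^8),\qquad\pi\ge t:=(1-\lambda)s+\lambda g^9,$$

$$1-\lambda\le|\mu|\le1-\lambda\delta,\qquad U\le1+(1-\lambda)\delta.$$

It follows that $(1-\lambda)|\mu|+\lambda U\le1$. By convexity of the reciprocal, $(1-\lambda)/|\mu|+\lambda/U\ge1$. Using (7), $\mu\ge t$ and $|\mu|\le1$, the left-hand side of (b) is at least

$$\begin{aligned}(1-\lambda)\frac{\mu_y-t_y}{|\mu|}+t_y\Big(\frac{1-\lambda}{|\mu|}+\frac\lambda U\Big)&\ge(1-\lambda)\mu_y+\lambda t_y\\&=(1-\lambda)g^0_y+\lambda(1-\lambda)g^8_y+\lambda^2g^9_y\\&\ge(1-\lambda)g^0_y+\lambda g^9_y.\qquad\square\end{aligned}$$

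## B PROOFS OF COROLLARIES 3 AND 4

**Corollary 3.** In terms of the profile of $h$, the three surrogates of Table 1 equal

$$1-g^0_y+\nu(1-|g^8|),\qquad1-(1-\lambda)g^0_y-\lambda g^9_y,\qquad1-g^2_y.$$

Theorem 2 thus gives $\mathbb E[\ell(f_h,x,y)]\le L(h,x,y)$ for all $(x,y)$. Hence $\mathbb E[\mathcal R_\ell(f_h)]\le\mathcal R_L(h)$.

For $f\in\mathcal F$, a covering sequence satisfies $\limsup_nL(h_n,x,y)\le\ell'(f,x,y)$ pointwise. Since $L$ is bounded, the reverse Fatou lemma gives $\mathcal R^*_{L,\mathcal H}\le\mathcal R^*_{\ell',\mathcal F}$. The two inequalities imply (2). $\square$

**Corollary 4.** Given a classifier $f'$, set $p_i=\mathbf e_{f'(x_i)}$. Set $q_i=p_i$ if $f'$ is constant on $B(x_i,\kappa\gamma)$, and $q_i=0$ otherwise. This solution satisfies (5) and costs $\mathcal R_{\ell'}(f')$. The optimal value is therefore at most $\mathcal R^*_{\ell',\mathcal F_{\rm all}}$.

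Given an optimal solution, let $g^0(z)=p_j$, where $x_j$ is a sample point nearest to $z$. For $k\ge1$ and $z$ within distance $\gamma$ of the sample, let

$$g^k(z)=\max\{q_i:\|z-x_i\|\le(\kappa-k)\gamma\},$$

where an empty maximum is 0. For all other $z$, let $g^k(z)=0$.

By (5), $g^1(z)\le p_j$ whenever $\|z-x_j\|\le\gamma$. Together with the triangle inequality, this shows that $g$ is a profile and is regular at every sample point. Since $g^0(x_i)=p_i$ and $g^\kappa(x_i)=q_i$, Theorem 2 bounds the expected loss of each example by its cost. $\square$

## C A COMMON CONSTRUCTION FOR THE NEGATIVE RESULTS

Fix $\varepsilon\in(0,1)$. By scaling, we may assume that $\gamma=1+\varepsilon$. Let $\mathsf T$ consist of the symbols $a_s$, with *label* $a\in[c]$ and *depth* $s\in\{0,\dots,8\}$. Give it the tree metric

$$\rho(a_s,a_t)=|s-t|,\qquad\rho(a_s,b_t)=s+t+\varepsilon\quad(a\ne b).$$

The map $\tau\mapsto(\rho(\tau,\tau'))_{\tau'\in\mathsf T}$ embeds $\mathsf T$ isometrically in $(\mathbb R^{9c},\ell_\infty)$. We thus regard $\mathsf T^N$ as a subset of $\mathbb R^d$, with $d=9cN$, whose coordinates form $N$ blocks. A function or a distribution is *symmetric* if it is invariant under all permutations of the blocks.

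**Convex methods produce symmetric classifiers.** Let $\mathcal D$ be symmetric and finitely supported. Averaging $h\circ\sigma$ over the block permutations $\sigma$ gives a symmetric element of $\mathcal H$. By convexity and Condition 1, its risk is at most that of $h$. So there is a minimizing sequence of symmetric hypotheses, and by Condition 2 their decoded classifiers are symmetric.

To defeat $(\ell,\ell')$, it therefore suffices to find such a $\mathcal D$ and a classifier $f^*$ with $\mathcal R_\ell(f)\ge\mathcal R_{\ell'}(f^*)+\zeta$ for every symmetric $f$.

**The benchmark.** Let $f^*(z)$ be the label $a$ for which $a_8$ is nearest to the first block of $z$, with ties broken by the smallest label. The point $a_s$ is at distance $8-s$ from $a_8$, and at distance $8+s+\varepsilon$ from every other $b_8$. Therefore:

$$\text{if the first block of }x\text{ is }a_s,\text{ then }f^*\equiv a\text{ on }B(x,s).\tag{10}$$

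## D PROOF OF THEOREM 6

Choose $\varepsilon$ with $\kappa\gamma\le8$, and let $N=10^8$.

A *configuration* is a set of $N$ symbols with distinct labels. We write $a\in x$ if the label $a$ occurs in the configuration $x$. Labels of depth 8 are *deep*, and $n(x)$ is their number.

Two configurations are *neighbors* if some orderings of them are within distance $\gamma$. This means that their symbols can be matched so that each pair has either the same label and depths differing by at most 1, or different labels and depths summing to at most 1. Let $\mathcal N(x)$ be the set of neighbors of $x$, which includes $x$.

### D.1 Reduction to a rounding problem

A symmetric classifier $f$ induces a map $F$ from configurations to labels. If $f\equiv y$ on the $\gamma$-ball around an ordering of $x$, then $F\equiv y$ on $\mathcal N(x)$.

Consider the finite zero-sum game in which the maximizer picks $F$ and the minimizer picks $(x,y)$ with $y\in x$. For the first pair of losses, the payoff is

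$$\Big(\mathbb 1[F(x)=y]-\frac1N\Big)+\nu\Big(\mathbb 1[F\text{ is constant on }\mathcal N(x)]-\frac{n(x)}N\Big).$$

For the second pair, it is

$$(1-\lambda)\Big(\mathbb 1[F(x)=y]-\frac1N\Big)+\lambda\Big(\mathbb 1[F\equiv y\text{ on }\mathcal N(x)]-\frac{\mathbb 1[y\text{ is deep in }x]}N\Big).$$

Suppose that the value is $-\zeta<0$. Draw $(x,y)$ from an optimal strategy of the minimizer, and order $x$ uniformly at random. This defines a symmetric $\mathcal D$. By (10), for every symmetric $f$, the difference $\mathcal R_{\ell'}(f^*)-\mathcal R_\ell(f)$ is at most the expected payoff, hence at most $-\zeta$. So $\mathcal D$ defeats the pair.

If the theorem fails, one of the two games therefore has non-negative value along a sequence in which $c\to\infty$ and the weight, $\nu$ or $\lambda$, tends to 0. By the minimax theorem, each game in this sequence has a random $F$ with non-negative expected payoff at every $(x,y)$. By averaging, we may take its law to be invariant under permutations of the labels.

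Summing the expected payoffs over the $N$ labels $y\in x$ shows that $F$ is constant on $\mathcal N(x)$ with probability at least $n(x)/N$. Each expected payoff separately gives $\mathbb P[F(x)=y]\ge1/N-o(1)$.

Now allow all labels in $\mathbb N$, setting $F(x)=\infty$ if $x$ uses a label above $c$. There are countably many configurations, and $\mathbb N\cup\{\infty\}$ is compact, so a subsequence of these laws converges weakly. Constancy on a finite set is a closed event, and so is $\{F(x)=y\}$. The limit is thus a random $F$, invariant in law under finite permutations of the labels, such that for every configuration $x$,

$$\mathbb P[F(x)=a]=\frac1N\quad\text{for all }a\in x,\qquad\mathbb P[F\text{ is constant on }\mathcal N(x)]\ge\frac{n(x)}N.\tag{11}$$

We show that no such $F$ exists. Relations between events below hold up to null sets.

### D.2 The rounding must contain a pool

**Claim.** *If $x$ has a label $u$ of depth 0, and $a\in x$ has depth at most 2, then $\mathbb P[F\equiv a\text{ on }\mathcal N(x)]=0$.*

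If $a$ has depth at most 1, some neighbor of $x$ omits $a$, and (11) gives the claim. If $a$ has depth 2, write $x=R\cup\{a_2,u_0\}$. For each label $b$ not in $R$, consider the event

$$\big\{F(R\cup\{b_1,v_1\})=b\ \text{ for all labels }v\ne b\text{ not in }R\big\}.$$

These infinitely many events are pairwise disjoint and equally likely, so they are null. Every $R\cup\{a_1,v_1\}$ is a neighbor of $x$, which proves the claim.

Call $x$ *rigid* if it has a label of depth 0 and all its depths lie in $\{0,1,2,8\}$. For rigid $x$, the claim and (11) force $\mathbb P[F\equiv b\text{ on }\mathcal N(x)]=1/N$ for every deep label $b$. Every $z\in\mathcal N(x)$ contains $b$, and so $\{F(z)=b\}=\{F(x)=b\}$.

Any two rigid configurations with the same deep set $S$ are joined by a chain of rigid neighbors with deep set $S$: lower all other depths to 0, replace their labels, and raise the depths again. Hence there is a random variable $W(S)\in S\cup\{\bot\}$ such that

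$$\{F(z)=b\}=\{W(S)=b\}\qquad\text{for all }b\in S,\tag{12}$$

whenever $z$ is a neighbor of a rigid configuration with deep set $S$.

Fix a set $Q$ of $N-3$ labels. For $a\notin Q$, define

$$J=\{W(Q)=\bot\},\qquad E_a=\{W(Q\cup\{a\})=a\},\qquad\eta=\mathbb P[J\cap E_a].$$

The event $J$ plays the role of the pool. We have $\mathbb P[J]=3/N$ and $\mathbb P[E_a]=1/N$, and $\eta$ does not depend on $a$. We derive incompatible upper and lower bounds on $\eta$.

A *background* for $a$ is a pair $\beta=\{b_s,u_0\}$ with $s\le2$ and distinct labels $b,u\notin Q\cup\{a\}$. Let

$$x_r=x_r(a,\beta)=\{q_8:q\in Q\}\cup\{a_r\}\cup\beta.$$

Both $x_2$ and $x_8$ are rigid. So (12) applies to $x_3$ with $S=Q$, and to $x_7$ with $S=Q\cup\{a\}$. Also, $x_3,x_5\in\mathcal N(x_4)$ and $x_5,x_7\in\mathcal N(x_6)$.

### D.3 An upper bound on $\eta$

Applying (11) at $x_4$ and $x_6$ gives $\mathbb P[F(x_3)\ne F(x_7)]\le6/N$. Adding $\mathbb P[J]$, we obtain

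$$\mathbb P[W(Q\cup\{a\})\ne W(Q)]\le\frac9N.$$

This holds for every choice of $Q$ and $a$. Hence, if $S$ and $S'$ have size $N-2$ and share $N-3$ labels, then $\mathbb P[W(S)\ne W(S')]\le18/N$. By symmetry among the shared labels, each shared label $a$ satisfies

$$\mathbb P[W(S)=a,\ W(S')\ne a]\le\frac{18}{N(N-3)}.\tag{13}$$

Take distinct $a,a'\notin Q$ and any $q\in Q$, and let $S'=(Q\setminus\{q\})\cup\{a,a'\}$. The variable $W(S')$ cannot equal both $a$ and $a'$. Applying (13) with $S=Q\cup\{a\}$ and with $S=Q\cup\{a'\}$ gives

$$\mathbb P[E_a\cap E_{a'}]\le\frac{36}{N(N-3)}.$$

Bonferroni's inequality for $k$ of the events $J\cap E_a$ now yields $3/N\ge k\eta-18k^2/(N(N-3))$. With $k=3000$,

$$N\eta\le\frac3k+\frac{18k}{N-3}<\frac1{600}.\tag{14}$$

### D.4 A lower bound on $\eta$

For $r\in\{4,6\}$, let $S_r=S_r(a,\beta)$ be the event $\{F\equiv a\text{ on }\mathcal N(x_r)\}$, and let $p_r$ be its probability.

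By the claim and (11), $F$ is constant on $\mathcal N(x_r)$ with a value in $Q$ with probability at least $(N-3)/N-p_r$. On the other hand, $\mathbb P[F(z)\in Q]=(N-3)/N$ for each $z\in\mathcal N(x_r)$. Therefore

$$\mathbb P[F(z)\in Q,\ F(z')\notin Q]\le p_r\qquad\text{for all }z,z'\in\mathcal N(x_r).\tag{15}$$

On $E_a\setminus J$ we have $F(x_3)\in Q$ and $F(x_7)=a$. The value of $F$ leaves $Q$ either between $x_3$ and $x_5$ or between $x_5$ and $x_7$. By (15),

$$\frac1N-\eta\le p_4+p_6.\tag{16}$$

Next, $S_6\subseteq E_a$, and on $S_6\setminus J$ we have $F(x_3)\in Q$ and $F(x_5)=a$. By (15) again,

$$p_6-\eta\le\mathbb P[S_6\setminus J]\le p_4.\tag{17}$$

Combining (16) and (17) gives

$$p_4\ge\frac1{2N}-\eta.\tag{18}$$

We now show that $S_4(a,\beta)$ hardly depends on $\beta$. Let $K(a,\beta)=J\cap\{F(x_5)=a\}$. This event contains $S_4$. Moreover, $K$ and $S_6\setminus J$ are disjoint subsets of $\{F(x_5)=a\}$. By (16) and (17),

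$$\mathbb P[K]\le\frac1N-p_6+\eta\le p_4+2\eta,\qquad\text{so}\qquad\mathbb P[K\setminus S_4]\le2\eta.$$

Suppose that the symbols of two backgrounds $\beta,\beta'$ can be matched within distance $\gamma$. Then $x_5(a,\beta')$ is a neighbor of $x_4(a,\beta)$, so $S_4(a,\beta)\subseteq K(a,\beta')$. It follows that

$$\mathbb P\big[S_4(a,\beta)\setminus S_4(a,\beta')\big]\le2\eta.\tag{19}$$

Fix distinct labels $u,v\notin Q$. For $a\notin Q\cup\{u,v\}$, put $V_a=S_4(a,\{v_0,u_0\})\subseteq J$. Let $b$ be another label outside $Q\cup\{u,v\}$. Applying (19) along the chain $\{v_0,u_0\}$, $\{b_1,u_0\}$, $\{b_2,u_0\}$ gives

$$\mathbb P\big[V_a\setminus S_4(a,\{b_2,u_0\})\big]\le4\eta.$$

The same holds with $a$ and $b$ exchanged. The configurations $x_4(a,\{b_2,u_0\})$ and $x_4(b,\{a_2,u_0\})$ have the common neighbor $\{q_8:q\in Q\}\cup\{a_3,b_3,u_0\}$. Their events $S_4$ are therefore disjoint, and $\mathbb P[V_a\cap V_b]\le8\eta$.

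Finally, apply Bonferroni's inequality to seven of the events $V_a$, all contained in $J$. By (18),

$$\frac3N\ \ge\ 7\Big(\frac1{2N}-\eta\Big)-21\cdot8\eta.$$

Hence $N\eta\ge1/350$, which contradicts (14). $\square$

## E PROOF OF THEOREM 7

Use the construction of Appendix C, with $\varepsilon$ chosen so that $\kappa\gamma\le2$. The symbol $1_0$ denotes the label 1 at depth 0.

**Part (a).** Let $N=2$. Draw $y$ uniformly from $[c]$, and let the input be $(y_2,1_0)$ or $(1_0,y_2)$ with equal probability. By (10), $\mathcal R_{\ell_{\kappa\gamma}}(f^*)\le1/2$.

A symmetric classifier is robustly correct on both inputs of a class or on neither. For $a\ne b$, the point $(a_1,b_1)$ is within distance $\gamma$ of both $(a_2,1_0)$ and $(1_0,b_2)$. So a symmetric classifier is robustly correct on at most one class, and its adversarial error is at least $1-1/c$.

**Part (b).** We use the following result (Mirzakhani and Vondrák, 2016, Proposition 1). Suppose that each $q\in\mathbb Z^c_+$ with $|q|=N$ receives a label in its support. Consider the cells $\{p+\mathbf e_1,\dots,p+\mathbf e_c\}$, for $p\in\mathbb Z^c_+$ with $|p|=N-1$. Then at least $\binom{N+c-3}{c-2}$ cells are not monochromatic. This is a fraction $(c-1)/(N+c-2)$ of all cells.

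Represent $q$ by a tuple with $q_b$ copies of the symbol $b_1$ for each $b$. Represent $p$ by a tuple with $p_b$ copies of $b_2$ for each $b$, and one copy of $1_0$. For each $b$, every ordering of $p$ is within distance $\gamma$ of some ordering of $p+\mathbf e_b$.

Define $\mathcal D$ as follows. With probability $N^{-2}$, draw a uniform $q$ and a uniform label from its support. Otherwise, draw a uniform $p$ and a uniform label from $[c]$. In both cases, order the tuple uniformly at random.

By (10), $f^*$ has the least possible clean error, and its boundary mass at radius $\kappa\gamma$ is at most $N^{-1}+N^{-2}$. A symmetric classifier with the least possible clean error gives every $q$ a label in its support. Its boundary mass at radius $\gamma$ is therefore at least

$$(1-N^{-2})\,\frac{c-1}{N+c-2}.$$

Fix $N$ so large that this exceeds $\alpha(N^{-1}+N^{-2})$. Every other symmetric classifier has excess clean error at least some fixed $\zeta_0>0$, because the support of $\mathcal D$ is finite. For $0<\nu<\zeta_0/\alpha$, both kinds of symmetric classifier thus have $\ell^{\rm bd}_{\nu,\gamma}$-risk exceeding the $\ell^{\rm bd}_{\alpha\nu,\kappa\gamma}$-risk of $f^*$ by a fixed positive amount. $\square$
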